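# What One Smooth Coordinate Can Record

Claude

*Autonomous unpublished manuscript*

## Conditioning, Decoder Risk, and Certificate Slack

**Abstract**

How much of a policy target can one smooth added coordinate preserve, and how much of that accuracy can a derivative-based certificate verify? I consider $k\ge2$ omitted state variables whose density is bounded above and below on a cube, and a target that is bi-Lipschitz in them. Added coordinates are defined on all of $\mathbb R^k$. Their Jacobian singular values lie in $[1/\kappa,1]$, and their second derivatives are bounded by a fixed, sufficiently large power of $\kappa$. For fixed $k$ and large $\kappa$, the least decoder risk with one coordinate is $\kappa^{-\lfloor k/2\rfloor}$, up to logarithmic factors. The exponent comes from a linking obstruction. The least value of the fiber certificate of Xon (2026) has exact order $(\log\kappa)^{-2}$ for every budget of $d<k$ coordinates. When $k=2$, every record that minimizes the certificate within a constant factor misses the optimal risk by a power of $\kappa$. These conclusions apply even to linear targets.

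**JEL Codes:** C14, C52, C63, C65

**Keywords:** state representation, nonlinear dimension reduction, condition number, Poincaré inequality, linking, certificate slack

## 1. Introduction

A coordinate budget says how many numbers a record contains. It leaves open how much each number can carry. Suppose a worker's record omits several kinds of experience and the analyst may append one index. A linear index leaves all but one of the omitted directions unresolved. A nonlinear index can respond slowly in some regions and quickly in others, so that its value reveals the region.

Xon (2026) studies the choice of such an augmentation for a supplied record and a policy target. In that paper, one unrestricted real number suffices on a finite state space, while continuity restores a dimension bound for worst-case loss. Mean-square risk is treated relative to a declared class of smooth, constant-rank coordinates. Coordinates are selected by a certificate built from the spectral gaps of their fibers.

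The constant-rank condition has a quantitative version: the singular values of the added Jacobian stay within a factor $\kappa$ of one another over all states. I ask how small the risk and the certificate can be at a given $\kappa$. The omitted state has $k\ge2$ dimensions and a density bounded above and below on a cube. The target is bi-Lipschitz in that state, so exact recovery needs $k$ coordinates. Records are defined on all of $\mathbb R^k$ and obey a polynomial curvature bound. The dimension is fixed as $\kappa$ grows.

Theorem 1 determines the risk exponent for one coordinate:

$$
c\,\kappa^{-\lfloor k/2\rfloor}\le \mathfrak R_1^\star(\kappa)\le C\left(\frac{\log\kappa}{\kappa}\right)^{\lfloor k/2\rfloor}.
$$

The exponent is one in dimensions two and three, two in dimensions four and five, and so on. A function whose gradient is bounded below cannot be nearly constant on two linked spheres. Both spheres fit in the $\lfloor k/2\rfloor$-dimensional faces of a grid, and this forces a minimum volume of decoding errors. A multiscale construction attains that volume up to logarithms.

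Theorem 2 shows that the least certificate has order $(\log\kappa)^{-2}$ for every budget $1\le d<k$. One coordinate can therefore have arbitrarily small certified risk. Attaining risk $\varepsilon$ takes a condition number polynomial in $1/\varepsilon$, while certifying it takes $\exp\{\Theta(\varepsilon^{-1/2})\}$.

Theorem 3 gives the consequences for selection. Certificate slack dominates risk at every record with polynomially small risk. With two omitted dimensions, minimizing the certificate over the entire class loses a power of $\kappa$. Xon's example of slack uses an oscillating target, following Constantine et al. (2017). Here the target may be the identity map, and the slack is a cost of accuracy itself.

*Related literature.* Shannon (1949) discusses dimension-reducing analog maps and their sensitivity to noise. Denny (1964) constructs a continuous scalar function that is injective off a null set. Kvalheim and Sontag (2024) show that autoencoders can confine topological obstructions to a set of small measure when the bottleneck has the dimension of the data. Cohen et al. (2022) study worst-case error with Lipschitz encoders and decoders. Medina and Lam (2026) obtain sharp bounds under two-sided singular-value constraints, for derivative error in an architecture with equal input and hidden dimensions. I know of no earlier mean-square rate in the condition number of a dimension-reducing record.

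Level-set Poincaré bounds for nonlinear features are developed by Bigoni et al. (2022) and Verdière, Prieur, and Zahm (2025). Nouy and Pasco (2025) and Pasco and Nouy (2026) emphasize that the conditional constants are hard to control. Nouy and Pasco also caution that minimizing the bound may be far from optimal. Theorems 2 and 3 quantify that loss when every fiber is given its own best constant.

Scalar records in my class are smooth Lipschitz quotient maps in the sense of Bates et al. (1999). Randrianantoanina (2003) studies the structure of their level sets. Chen and Yang (2026, Remark 2.3) point out that two-sided gradient bounds do not give a linear sublevel-set estimate, indicating a planar example based on the Koch curve. Proposition 1 below gives a quantitative construction in every dimension.

The proofs use several classical ideas. Linking comes from minimax theory (Benci and Rabinowitz 1979), and averaging over grid positions is in the spirit of Federer and Fleming (1960). Proposition 1 is a quantitative cancellation of critical points (Milnor 1965). The certificate lower bound uses the concentration argument of Gromov and Milman (1983). The record attaining it is a smooth relative of Katok's foliation with atomic conditional measures (Milnor 1997).

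Section 2 states the setting. Sections 3 and 4 treat risk and the certificate, and Section 5 compares them. Each proof appears in the section containing its theorem.

## 2. Conditioned records and their criteria

### 2.1. State, target, and admissible class

The state is $S=(X,U)$ and the supplied record is $q(S)=X$. The omitted state $U$ lies in $Q=(0,1)^k$, with the Euclidean metric and $k\ge2$. Let $F$ be the weighted policy target, measurable in $(x,u)$.

**ASSUMPTION 1 (Nondegenerate omitted state).** *For some $L\ge1$ and every $x$, the conditional density of $U$ given $X=x$ lies in $[1/L,L]$, the map $F(x,\cdot)$ is $C^1$, and*

$$
L^{-1}|u-v|\le\|F(x,u)-F(x,v)\|\le L|u-v|,\qquad u,v\in Q. \tag{1}
$$

Fix a curvature exponent $a\ge k^2$.

**DEFINITION 1 (Conditioned augmentations).** *For $1\le d<k$ and $\kappa\ge1$, the class $\mathfrak B_d(\kappa)$ consists of measurable maps $b(x,u)\in\mathbb R^d$ for which each $b_x=b(x,\cdot)$ is smooth on $\mathbb R^k$ and satisfies, everywhere,*

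$$
\kappa^{-1}\le\sigma_d(Db_x)\le\sigma_1(Db_x)\le1,\qquad \|D^2b_x\|\le\kappa^a. \tag{2}
$$

Here $\sigma_j$ denotes the $j$th largest singular value. Rescaling a record changes neither criterion below, so the upper bound of one is a normalization. The classes increase with $\kappa$. All records constructed in this paper are independent of $x$.

Positive constants $c,C$ may change between lines. Unless stated otherwise, they and the threshold for "large $\kappa$" depend only on $(k,L,a)$. The symbol $\asymp$ means equality up to such constants, and $\mathcal H^j$ is $j$-dimensional Hausdorff measure.

### 2.2. Risk and certificate

Decoder risk is

$$
\mathfrak R(q,b)=\inf_h\mathbb E\|F(S)-h(X,b(S))\|^2, \tag{3}
$$

where $h$ is measurable.

A *fiber component* is a connected component of a set $\{u\in Q:b_x(u)=t\}$. Its spectral gap $\nu_1$ is the largest constant such that $\nu_1\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$ for all $\varphi\in H^1$. The moments use the conditional law on the component, and the gradient is tangential. Write $\nu_1(S)$ for the gap of the component containing $S$. The certificate of Xon (2026, equation (42)) is

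$$
\mathfrak C^\sharp(b)=\mathbb E\left[\nu_1(S)^{-1}\|D_uF(S)\Pi_{\ker D_ub(S)}\|_{\rm HS}^2\right]+\Gamma(b). \tag{4}
$$

Here $\Pi$ is orthogonal projection, and $\Gamma(b)$ is the expected variance of the component means of $F$ within a fiber. The variance decomposition and the definition of $\nu_1$ give $\Gamma\le\mathfrak R\le\mathfrak C^\sharp$. The two frontiers are

$$
\mathfrak R_d^\star(\kappa)=\inf_{b\in\mathfrak B_d(\kappa)}\mathfrak R(q,b),\qquad
\mathfrak C_d^\star(\kappa)=\inf_{b\in\mathfrak B_d(\kappa)}\mathfrak C^\sharp(b).
$$

### 2.3. Reduction to a uniform state

For a map $b:\mathbb R^k\to\mathbb R^d$ and $U$ uniform on $Q$, put

$$
r(b)=\mathbb E\big|U-\mathbb E[U\mid b(U)]\big|^2,\qquad p(b)=\mathbb E\,\nu_1(U)^{-1}.
$$

**LEMMA 1 (Reduction).** *Under Assumption 1, every $b\in\mathfrak B_d(\kappa)$ satisfies*

$$
\mathfrak R(q,b)\asymp\mathbb E\,r(b_X),\qquad \mathfrak C^\sharp(b)\asymp\mathbb E[p(b_X)+r(b_X)].
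$$

PROOF. Condition on $X$. Replacing the density by the uniform density changes the loss of each decoder by a factor of at most $L$. Conditional variance is half the expected squared distance between two conditionally independent copies. Thus (1) gives the first comparison.

Since $\operatorname{Var}\varphi=\min_s\mathbb E(\varphi-s)^2$, the same replacement changes each spectral gap by a factor of at most $L^2$. The squared norm in (4) lies between $(k-d)L^{-2}$ and $(k-d)L^2$. Together with $\Gamma\le\mathfrak R\le\mathfrak C^\sharp$, this gives the second comparison. □

The remaining proofs work with $r$, $p$, and a uniform state.

## 3. Decoder risk with one coordinate

Put $m=\lfloor k/2\rfloor$.

**THEOREM 1 (Risk exponent).** *Under Assumption 1, for large $\kappa$,*

$$
c\,\kappa^{-m}\le\mathfrak R_1^\star(\kappa)\le C\left(\frac{\log\kappa}{\kappa}\right)^m. \tag{5}
$$

*The lower bound does not use the second-derivative restriction in (2). For every $1\le d<k$,*

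$$
\mathfrak R_d^\star(\kappa)\le C\left(\frac{\log\kappa}{\kappa}\right)^{\lfloor(k-d+1)/2\rfloor}. \tag{6}
$$

### 3.1. A linking obstruction

For $\xi\in(0,1/4)^k$, consider the cubical grid with vertices $\xi+\{0,\frac14,\frac12,\frac34\}^k$. Let $\Sigma_\xi\subset Q$ be the union of its closed $m$-dimensional faces.

**LEMMA 2 (Oscillation on a grid).** *If $b:\mathbb R^k\to\mathbb R$ is smooth and $|\nabla b|\ge\epsilon>0$ everywhere, then*

$$
\max_{\Sigma_\xi}b-\min_{\Sigma_\xi}b\ge\epsilon/4.
$$

PROOF. Use coordinates in which the vertices are $\{0,1,2,3\}^k$, and set

$$
D=[0,2]^{m+1}\times\{1\}^{k-m-1},\qquad D'=\{1\}^m\times[1,3]\times[0,2]^{k-m-1}.
$$

The boundaries $\partial D$ and $\partial D'$ are spheres of dimensions $m$ and $k-m-1\le m$. They are disjoint subcomplexes of $\Sigma_\xi$, so their distance in the original units is at least $1/4$. The sphere $\partial D'$ meets $D$ once, transversally, at its center. The spheres therefore have linking number $\pm1$, and $\partial D$ is not null-homotopic in $\mathbb R^k\setminus\partial D'$.

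Let $\Psi_s$ be the flow of the unit field $-\nabla b/|\nabla b|$. It exists for all time and lowers $b$ at rate at least $\epsilon$. Hence $\Psi_s(D)$ misses $\partial D'$ for large $s$. If $\Psi_s(\partial D)$ missed $\partial D'$ for every $s\ge0$, then $\partial D$ would be null-homotopic in the complement. Some trajectory therefore runs from $\partial D$ to $\partial D'$. It takes time at least $1/4$ and lowers $b$ by at least $\epsilon/4$. □

PROOF OF THE LOWER BOUND IN THEOREM 1. Let $\epsilon=1/\kappa$ and $\epsilon\le|\nabla b|\le1$. Suppose that

$$
r(b)\le\delta^3\epsilon^m/32.
$$

I derive a contradiction when $\delta>0$ is small enough in terms of $k$. The constants in this proof do not depend on $\delta$.

*Step 1: two nearby levels have little area outside a ball.* Let $h$ be the optimal decoder of $U$, and put

$$
V_t=\{u\in Q:b(u)=t,\ |u-h(t)|>\delta\}.
$$

The coarea formula, $|\nabla b|\le1$, and Markov's inequality give

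$$
\int\mathcal H^{k-1}(V_t)\,dt\le r(b)/\delta^2\le\delta\epsilon^m/32.
$$

Let $t_0$ be a median of $b(U)$. There are levels $t_-\in(t_0-\epsilon/32,t_0)$ and $t_+\in(t_0,t_0+\epsilon/32)$ with

$$
\mathcal H^{k-1}(V_{t_\pm})\le\delta\epsilon^{m-1}. \tag{7}
$$

*Step 2: most states lie between these levels.* The sets $E_+=Q\cap\{b>t_+\}$ and $E_-=Q\cap\{b<t_-\}$ have volume at most $1/2$. Join two independent uniform points by changing one coordinate at a time. If exactly one endpoint is in $E_+$, one of the $k$ segments meets $\{b=t_+\}$.

Each segment lies on a uniformly distributed line parallel to an axis. The probability that this line meets the level set within $Q$ is the measure of a coordinate projection of that set. By (7), it is at most $\delta+(2\delta)^{k-1}$. The same argument applies to $E_-$. Thus

$$
|E_\pm|\le2|E_\pm|(1-|E_\pm|)\le C\delta. \tag{8}
$$

*Step 3: choose a grid.* Draw $\xi$ uniformly. For each face of $\Sigma_\xi$, the $k-m\ge1$ coordinates normal to it are uniform on a cube of side $1/4$. The probability that $\Sigma_\xi$ meets either closed ball $\bar B(h(t_\pm),\delta)$ is therefore at most $C\delta$. Fubini's theorem, and the coarea formula for projections of a level hypersurface onto the normal coordinates, give

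$$
\mathbb E\,\mathcal H^m(\Sigma_\xi\cap E_\pm)\le C\delta,\qquad
\mathbb E\,\mathcal H^{m-1}(\Sigma_\xi\cap V_{t_\pm})\le C\delta\epsilon^{m-1}. \tag{9}
$$

For small $\delta$, Markov's inequality yields a grid that misses both balls and satisfies these four bounds without expectations, with $C$ replaced by $10C$.

*Step 4: the record is nearly constant on that grid.* Fix a face $\Lambda$. The set $E_+\cap\Lambda$ occupies less than half of $\Lambda$, and its relative boundary lies in $V_{t_+}$.

If $m=1$, this boundary has fewer than one point by (9). Hence $E_+\cap\Lambda$ is empty.

If $m\ge2$, use the relative isoperimetric inequality: an open subset occupying at most half of an $m$-cube has volume at most $C$ times the $m/(m-1)$ power of its relative boundary area. It gives

$$
\mathcal H^m(E_+\cap\Lambda)\le C(\delta\epsilon^{m-1})^{m/(m-1)}\le C\delta\epsilon^m.
$$

If $b$ reached $t_++\epsilon/32$ on $\Lambda$, its Lipschitz bound would make this volume at least $c\epsilon^m$. That is impossible for small $\delta$.

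The argument for $E_-$ is the same. The oscillation of $b$ on $\Sigma_\xi$ is thus at most $t_+-t_-+\epsilon/16\le\epsilon/8$, contrary to Lemma 2. □

### 3.2. A nearly constant function without critical points

The attaining record is the sum of a small function that labels cells and a second function that supplies the gradient lower bound. The labels remain readable wherever the second function is close to zero. The next proposition constructs that function. Put $M=65^k$.

**PROPOSITION 1 (Plateau with nonvanishing gradient).** *Let $P$ be an odd integer, let $J$ be an integer with $1\le J\le P$, and put $w=P^{-1}M^{-J-1}$. There is a smooth $f:\mathbb R^k\to\mathbb R$ such that*

$$
c/P\le|\nabla f|\le C,\qquad\|D^2f\|\le C/w,\qquad
\big|\{u\in Q:|f(u)|>Cw\}\big|\le C(J/P)^m. \tag{10}
$$

*The constants depend only on $k$.*

The construction starts with a zigzag in each coordinate, most of whose peaks are low. A combining function keeps the result small unless $m$ zigzags are high at once. Each remaining critical point is removed by straightening the zigzag with the lowest peak there.

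For $y\in\mathbb R^k$, let $z(y)$ be the second smallest of $|y_1|,\dots,|y_k|$, and let $z_i(y)=\min_{l\ne i}|y_l|$.

**LEMMA 3 (Combining function).** *There is a Lipschitz, piecewise linear $G:\mathbb R^k\to\mathbb R$ with the following properties.*

*(i) $|G(y)|$ is at most $C$ times the $m$th largest of the $|y_l|$.*

*(ii) Almost everywhere, $\partial_lG\ge0$, and $\partial_lG\ge1$ where $|y_l|<2z(y)$.*

*(iii) $\partial_iG=1$ where $|y_i|<z_i(y)/2$.*

PROOF. Let $\alpha$ be the $m$th largest positive part of the $y_l$, and let $\beta$ be the $m$th largest negative part. Put $\omega=\max(\alpha,\beta)$. Among any $k-1\ge2m-1$ nonzero numbers, $m$ have the same sign. Hence $\omega$ is at least $z(y)$. It is at most the $m$th largest $|y_l|$. Writing $[\cdot]_s$ for truncation to $[-s,s]$, define

$$
G(y)=\sum_l[y_l]_{2\omega}+4k\{\max(\alpha,\beta/2)-\max(\beta,\alpha/2)\}. \tag{11}
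$$

Then $|G|\le6k\omega$, which proves (i).

Regard (11) temporarily as a function of independent arguments $(y,\alpha,\beta)$. The sum is $2k$-Lipschitz in $\omega$. The expression in braces is nondecreasing in $\alpha$, with slope at least $1/2$ where $\alpha>\beta$. Thus (11) is nondecreasing in $\alpha$. By symmetry it is nonincreasing in $\beta$. Raising $y_l$ can only raise $\alpha$ and lower $\beta$, so $\partial_lG\ge\mathbf 1\{|y_l|<2\omega\}$ almost everywhere. This proves (ii).

For (iii), $m$ of the other coordinates have the same sign, say positive. Then $\alpha\ge z_i$, and $\alpha$ does not vary with $y_i$. If $m$ of the other coordinates are negative, $\beta$ does not vary with $y_i$ either. Otherwise $\beta\le|y_i|<\alpha/2$, and in that range (11) does not depend on $\beta$. Only the untruncated summand $y_i$ varies. □

PROOF OF PROPOSITION 1. Put $w_n=65^nw$ and $\bar n=k(J+1)$.

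*Step 1: zigzags.* For $i=1,\dots,k$, define $y_i:\mathbb R\to\mathbb R$ as follows. Set $y_i(s)=s$ for $s\le0$. Starting at zero, place tents $j=1,\dots,PM^{J+1}-1$ end to end. Each tent has slopes $\pm1$ and begins and ends at height zero. Odd tents point up and even tents point down. Tent $j$ has absolute height $w_{i+k\ell(j)}$, where $\ell(j)$ is the largest $\ell\in\{1,\dots,J\}$ with $PM^\ell\mid j$, or zero if there is none. After the last tent, continue with slope one.

The slope of $y_i$ changes only at peaks. Their absolute heights are numbers $w_n$ with $1\le n\le\bar n$ and $n\equiv i\pmod k$. The tents cover $[0,1]$. Those with $\ell(j)\ge1$ have total length at most

$$
\sum_{\ell=1}^J2w_{i+k\ell}M^{J+1-\ell}\le2MJ/P. \tag{12}
$$

*Step 2: straightened zigzags.* For $1\le n\le\bar n$, put $\theta_n=2w_{n-1}$. Let $Y_{i,n}$ be the continuous function that equals $y_i$ where $|y_i|\ge\theta_n$ and is affine on each complementary interval. I claim that

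$$
(2MP)^{-1}\le|Y_{i,n}'|\le1\quad\text{almost everywhere}, \tag{13}
$$

and that $Y_{i,n}'$ changes sign only at peaks of absolute height at least $w_n$.

Let $\ell\ge0$ be the least integer with $i+k\ell\ge n$. If $\ell=0$, then $Y_{i,n}=y_i$. Otherwise $1\le\ell\le J+1$. Give the two outer rays the indices $0$ and $PM^{J+1}$. The components of $\{|y_i|\ge\theta_n\}$ then correspond to the multiples of $PM^\ell$. That number is odd, so their signs alternate.

The complete tents between two consecutive components have total length at most

$$
2w_iPM^\ell+\sum_{\ell'=1}^{\ell-1}2w_{i+k\ell'}M^{\ell-\ell'}\le2(P+J)w_{i+k\ell}\le2MP\theta_n.
$$

The last step uses $w_{i+k\ell}\le Mw_{n-1}$. Each complementary interval therefore has length between $2\theta_n$ and $2\theta_n(1+MP)$. Across it, $Y_{i,n}$ changes by $2\theta_n$, in the same direction as $y_i$ on both adjoining sides. The claim follows.

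*Step 3: corrections.* For $t\ge0$, define

$$
K_i(s,t)=Y_{i,n}(s)-y_i(s)\qquad\text{when }t\in[w_n/2,\,w_{n+1}/4].
$$

Extend the interval for $n=1$ down to zero and the interval for $n=\bar n$ up to infinity. Interpolate linearly in $t$ on the remaining intervals $[w_n/4,w_n/2]$.

The difference $Y_{i,n}-y_i$ is at most $2\theta_n$ in absolute value. It vanishes where $|y_i|\ge\theta_n$, and it vanishes identically for $n=1$. It follows that $K_i$ is 2-Lipschitz in $s$ and

$$
|\partial_tK_i|\le\tfrac{32}{65}<\tfrac12,\qquad|K_i|\le t,\qquad
K_i(s,t)=0\ \text{ unless }\ t\ge w_2/4\text{ and }|y_i(s)|\le t/8. \tag{14}
$$

With $y(u)=(y_1(u_1),\dots,y_k(u_k))$, set

$$
f_0(u)=G(y(u))+\sum_{i=1}^kK_i\big(u_i,z_i(y(u))\big). \tag{15}
$$

This function is piecewise polynomial and $C$-Lipschitz. The $i$th correction is supported in the closed set

$$
A_i=\{u:z_i\ge w_2/4,\ |y_i|\le z_i/8\}.
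$$

On $A_i$, coordinate $i$ has strictly the smallest absolute value. Hence the sets $A_i$ are disjoint, and $z_i=z$ on $A_i$.

*Step 4: a direction of increase on every small ball.* I claim that for every $u^\circ$ there is a vector $e$, with $|e|\le\sqrt k$, such that

$$
\partial_ef_0\ge(2MP)^{-1}\quad\text{almost everywhere on }B(u^\circ,w). \tag{16}
$$

A superscript $\circ$ denotes a value at $u^\circ$. On the ball, each of $|y_l|$, $z_l$, and $z$ stays within $w$ of its central value. Recall that $w\le w_n/65$ for $n\ge1$. Let $e_l$ be the $l$th unit vector. There are three cases.

*Case A: $|z^\circ-w_n|>w_n/4$ for all $1\le n\le\bar n$.* Let $I$ be the set of indices $l$ for which $|y_l^\circ|$ is within $2w$ of $z^\circ$. For $l\in I$, the value $|y_l|$ stays within $3w$ of $z^\circ$ and never equals a peak height. Thus $y_l$ has a constant slope $s_l=\pm1$ on the ball. Take $e=\sum_{l\in I}s_le_l$.

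At every point of the ball, an index attaining $z$ belongs to $I$. Also $z>0$ almost everywhere. Lemma 3(ii) gives

$$
\partial_e(G\circ y)=\sum_{l\in I}\partial_lG\ge1.
$$

At a point of $A_i$, we have $z-|y_i|\ge7w_2/32>4w$, so $i\notin I$. Movement along $e$ then fixes $u_i$ and changes $z_i$ at rate at most one. At most one correction is active, and by (14) its derivative is at most $1/2$ in absolute value. Hence $\partial_ef_0\ge1/2$.

*Case B: $|z^\circ-w_n|\le w_n/4$ for some $n$, and $|y_i^\circ|\le w_n/4$ for some $i$.* Then $z_i^\circ=z^\circ$. Throughout the ball,

$$
z_i\in[w_n/2,\,w_{n+1}/4],\qquad|y_i|<z_i/2.
$$

All corrections other than the $i$th vanish. Lemma 3(iii) and the definition of $K_i$ give $\partial_if_0=Y_{i,n}'(u_i)$. Since $|y_i|<w_n$ on the ball, this derivative has constant sign. By (13), one of $\pm e_i$ satisfies (16).

*Case C: $|z^\circ-w_n|\le w_n/4$ for some $n$, and $|y_i^\circ|>w_n/4$ for all $i$.* On the ball, $\min_i|y_i|\ge w_n/4-w>z/8$, so every correction vanishes. Of two indices with the smallest central absolute values, at least one, say $l$, is not congruent to $n$ modulo $k$. The value $|y_l|$ stays in $(w_{n-1},w_{n+1})$, an interval containing no peak height of $y_l$. Its slope $s_l$ is therefore constant. Moreover, $|y_l|\le z^\circ+w<2z$. Lemma 3(ii) gives $\partial_ef_0\ge1$ for $e=s_le_l$.

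*Step 5: smoothing and size.* Let $f$ be the convolution of $f_0$ with a standard mollifier of radius $w$. Averaging (16) gives $|\nabla f|\ge(2\sqrt kMP)^{-1}$. The Lipschitz bound on $f_0$ gives $|\nabla f|\le C$, $\|D^2f\|\le C/w$, and $|f-f_0|\le Cw$.

Suppose $u\in Q$ has fewer than $m$ coordinates in tents with $\ell(j)\ge1$. The $m$th largest $|y_l|$ is then at most $Mw$. Since $m\le k-1$, the same holds for $z$. Lemma 3(i) and (14) give $|f(u)|\le Cw$. By (12), the remaining points have volume at most $\binom km(2MJ/P)^m$. □

### 3.3. The attaining record

PROOF OF THE UPPER BOUNDS IN THEOREM 1. Let $P$ be large and odd, and put $N=\lceil P^{m/2}\rceil$. Divide $Q$ into cubes of side $1/N$, indexed by $j=1,\dots,N^k$. The *core* of a cube consists of its points at distance at least $N^{-3}$ from its boundary. The cores omit volume at most $2kN^{-2}$.

Choose smooth functions $\psi_j$, supported inside cube $j$ and equal to one on its core, with $|\nabla\psi_j|\le CN^3$ and $\|D^2\psi_j\|\le CN^6$. Define

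$$
g=\lambda\sum_jj\,\psi_j,\qquad\lambda=c_1P^{-1}N^{-k-3}.
$$

For a small constant $c_1$, the norm of $\nabla g$ is at most half the gradient lower bound in (10).

Choose the least $J\ge1$ for which the threshold $Cw$ in (10) is below $\lambda/2$. For large $P$,

$$
J\le C\log P\le P,\qquad w^{-1}\le CPN^{k+3}\le CP^{1+k(k+3)/4}.
$$

Let $f$ be given by Proposition 1, and put $b=(f+g)/C_1$ for a large constant $C_1$. Then $c/P\le|\nabla b|\le1$ and $\|D^2b\|\le CP^{1+k(k+3)/4}$. Take $P$ to be the largest odd integer below a small constant multiple of $\kappa$. Since $1+k(k+3)/4<k^2\le a$, the record satisfies (2) for large $\kappa$.

Decode by rounding $C_1b/\lambda$ to the nearest index and reporting the center of that cube. The index is correct on every core point where $|f|<\lambda/2$. The squared error is at most $k/N^2$ at those points and at most $k$ elsewhere. Thus

$$
r(b)\le CN^{-2}+C(J/P)^m\le C(\kappa^{-1}\log\kappa)^m.
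$$

For (6), retain $u_1,\dots,u_{d-1}$ and apply this construction to the other $k-d+1$ variables. The rows of the resulting Jacobian are orthogonal, so (2) holds. □

The constructed record makes large errors on a small set. It is therefore compatible with the worst-case dimension bound for continuous encoders in Xon (2026). Under Assumption 1, the discarded derivative eigenvalues sum to at least $(k-d)L^{-2}$ at every state. Theorem 1 shows that this tail alone gives no positive lower bound on mean-square risk over smooth, constant-rank records.

## 4. The certificate frontier

**THEOREM 2 (Exact order of the least certificate).** *Under Assumption 1, for every $1\le d<k$ and large $\kappa$,*

$$
\frac{c}{(\log\kappa)^2}\le\mathfrak C_d^\star(\kappa)\le\frac{C}{(\log\kappa)^2}. \tag{17}
$$

*The upper bound is met by a record with connected fibers whose decoder risk also has order $(\log\kappa)^{-2}$.*

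### 4.1. Why conditional gaps cannot grow faster

A large spectral gap forces conditional probability to decay exponentially along a fiber. Condition (2) permits only a polynomial total decay. The first fact is the following form of the Gromov–Milman argument.

**LEMMA 4 (Decay along a fiber).** *Let a fiber component have conditional law $\pi$ and gap $\nu>0$. Let $\varphi$ be 1-Lipschitz for its intrinsic distance. If $\pi(\varphi>s)\le1/2$, then for $t>0$,*

$$
\pi(\varphi>s+t)\le2^{1-t\sqrt\nu/2}\,\pi(\varphi>s). \tag{18}
$$

*For any $s$, if $\{\varphi\le s\}$ and $\{\varphi\ge s+t\}$ both have probability at least $\pi_0$, then*

$$
t\sqrt\nu\le6\log_2(1/\pi_0). \tag{19}
$$

PROOF. Put $\delta=2/\sqrt\nu$ and $\psi=\min\{(\varphi-s)_+/\delta,1\}$. Since $\psi$ vanishes with probability at least $1/2$, Cauchy–Schwarz gives $\mathbb E\psi^2\le2\operatorname{Var}\psi$. Hence

$$
\pi(\varphi>s+\delta)\le2\operatorname{Var}\psi\le\frac{2\pi(\varphi>s)}{\nu\delta^2}=\frac{\pi(\varphi>s)}2.
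$$

Iteration proves (18). For (19), a median of $\varphi$ lies at least $t/2$ below $s+t$ or at least $t/2$ above $s$. Apply (18) to $\varphi$ or $-\varphi$ at its median, with increment $t/3$. □

PROOF OF THE LOWER BOUND IN THEOREM 2. Let $b$ satisfy (2), and let $\mathcal M$ be a nonempty level set in $\mathbb R^k$.

*Step 1: fibers are long.* The columns of $Db'(Db\,Db')^{-1}$ are bounded smooth vector fields, so their flows are complete. The $j$th flow raises $b_j$ at unit rate and fixes the other components. Composing these flows in a fixed order gives a diffeomorphism $\mathcal M\times\mathbb R^d\to\mathbb R^k$.

Thus $\mathcal M$ is contractible. It has positive dimension and no boundary, so it is not compact. Being closed in $\mathbb R^k$, it is unbounded. Put $Q'=[1/4,3/4]^k$ and take $u\in\mathcal M\cap Q'$. Following a path in $\mathcal M$ until it first reaches distance $1/8$ from $u$ gives a point $u'$ in the same fiber component, with $|u-u'|=1/8$.

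*Step 2: small balls have polynomial probability.* Put $\rho=\kappa^{-a-1}/40$. For $v\in\mathcal M$,

$$
\|Db-Db(v)\|\le(20\kappa)^{-1}\quad\text{on }B(v,2\rho).
$$

The difference between two points of $\mathcal M\cap B(v,2\rho)$ therefore has a component normal to $\ker Db(v)$ of at most $1/20$ of its length. This part of $\mathcal M$ is a Lipschitz graph over a subset of that kernel, and its volume is at most $C\rho^{k-d}$. Covering $Q$ by $C\rho^{-k}$ balls of radius $\rho$ gives

$$
\mathcal H^{k-d}(\mathcal M\cap Q)\le C\rho^{-d}.
$$

The same derivative estimate and the contraction proof of the implicit function theorem show that $\mathcal M\cap B(v,\rho)$ contains a connected graph through $v$ over a disc of radius $\rho/2$. Its volume is at least $c\rho^{k-d}$.

By the coarea formula, the conditional density on a fiber component is proportional to $\det(Db\,Db')^{-1/2}\in[1,\kappa^d]$. The balls $B(u,\rho)$ and $B(u',\rho)$ lie in $Q$. Each therefore has conditional probability at least $c\rho^k\kappa^{-d}\ge\kappa^{-C}$.

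*Step 3: apply concentration.* Use (19) with $\varphi=|\cdot-u|$ and $t=1/8-2\rho\ge1/16$. It gives

$$
\nu_1(u)\le C(\log\kappa)^2,\qquad u\in Q'. \tag{20}
$$

Hence $p(b)\ge c(\log\kappa)^{-2}$, and Lemma 1 completes the proof. □

### 4.2. Nearly flat fibers with concentrated laws

The conditional law on a fiber depends on the spacing of the neighboring fibers. That spacing can vary greatly even when all the fibers are almost parallel.

PROOF OF THE UPPER BOUND IN THEOREM 2. Retain $u_1,\dots,u_{d-1}$. Write the other variables as $(y,v)\in\mathbb R\times\mathbb R^n$, where $n=k-d$. For an integer $T\ge2$, put

$$
\phi(v)=\exp\Big\{-\sum_{l=1}^n\sqrt{1+T^2v_l^2}\Big\}\asymp e^{-T\|v\|_1}.
$$

*Step 1: the record.* Divide $[0,1]^n$ into $T^n$ equal cubes. Visit their centers by nearest-neighbor steps, return along the same route, and smooth the motion. This gives a smooth 1-periodic curve $\tau:\mathbb R\to[0,1]^n$ with $|\tau'|\le CT^n$. Its period splits into $2T^n$ equal intervals, two assigned to each center, on which $\tau$ is within $1/T$ of the assigned center.

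Fix a smooth $\chi:\mathbb R^n\to[-1,2]^n$ that is the identity on $[0,1]^n$ and has bounded first and second derivatives. Define

$$
Z(v)=\int_0^1\phi(\chi(v)-\tau(s))\,ds,\qquad
W(t,v)=\frac{\phi(\chi(v)-\tau(T^2t))}{Z(v)},\qquad
\Phi(t,v)=\int_0^tW(s,v)\,ds.
$$

For every integer $j$, we have $\Phi(j/T^2,v)=j/T^2$. Thus $\Phi(\cdot,v)$ is an increasing diffeomorphism of $\mathbb R$ fixing zero and one. Let $\tilde b(\cdot,v)$ be its inverse.

Since $|\nabla_v\log W|\le CT$, integration from the preceding multiple of $T^{-2}$ gives

$$
|\nabla_v\Phi|\le CT\cdot T^{-2}=C/T. \tag{21}
$$

The functions $W$ and $1/W$, and the second derivatives of $\Phi$, are bounded by $e^{CT}$. Also $\nabla\tilde b=(1,-\nabla_v\Phi)/W$. A constant multiple of $\tilde b$ therefore has gradient norm in $[e^{-C_2T},1]$ and second derivative at most $e^{C_2T}$, for some constant $C_2$. Use it as the last coordinate of $b$, with $T=\lfloor(\log\kappa)/C_2\rfloor$. Then (2) holds.

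*Step 2: conditional laws.* Every fiber in $Q$ is a graph $y=\Phi(t,v)$ over the whole cube $(0,1)^n$, so it is connected. The change of variables from $(y,v)$ to $(t,v)$ shows that the conditional density of $v$ is proportional to $W(t,v)$. On the cube, summation over the grid centers $\zeta$ gives

$$
Z(v)\asymp T^{-n}\sum_\zeta e^{-T\|v-\zeta\|_1}\asymp T^{-n}.
$$

The conditional density is therefore within constant factors of

$$
T^n\prod_{l=1}^ne^{-T|v_l-\tau_l|},\qquad\tau=\tau(T^2t). \tag{22}
$$

For a smooth function $\varphi$ on $[0,1]$, integration by parts on each side of $\tau_l$ and Cauchy–Schwarz give

$$
\int_0^1\{\varphi(s)-\varphi(\tau_l)\}^2e^{-T|s-\tau_l|}\,ds\le\frac4{T^2}\int_0^1\varphi'(s)^2e^{-T|s-\tau_l|}\,ds.
$$

A product measure has gap equal to the smallest gap of its factors (Bakry, Gentil, and Ledoux 2014, Section 4.3). Bounded changes of density alter the gap by a bounded factor. By (21), so does passage to the metric of the graph. Hence $p(b)\le C/T^2$.

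Connectedness gives $r(b)\le np(b)\le C/T^2$. Conversely, the density (22) is at most $CT^n$, so any ball of radius $c/T$ has conditional probability at most $1/2$. Thus $r(b)\ge c/T^2$. Lemma 1 gives both assertions. □

This record consists of the first $d$ outputs of one triangular diffeomorphism. By (21), its fibers are within angle $O(1/\log\kappa)$ of those of a linear record, whose risk stays bounded away from zero. The derivative factor in (4) is asymptotically the same for both records. The improvement comes from the conditional gap.

## 5. Consequences for coordinate selection

The oracle inequality of Xon (2026, Theorem 5) separates estimation and optimization errors from certificate slack. The following comparison uses population certificates, so no estimation error enters.

**THEOREM 3 (Slack and selection loss).** *Maintain Assumption 1, and let $\kappa$ be large.*

*(i) For every $1\le d<k$, the class $\mathfrak B_d(\kappa)$ contains records with risk at most $\kappa^{-1/2}$. Every such record satisfies*

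$$
\mathfrak C^\sharp(b)-\mathfrak R(q,b)\ge c(\log\kappa)^{-2}.
$$

*(ii) For every $1\le d<k$, there are $b_1,b_2\in\mathfrak B_d(\kappa)$ with*

$$
\mathfrak C^\sharp(b_1)<\mathfrak C^\sharp(b_2),\qquad
\mathfrak R(q,b_1)\ge c(\log\kappa)^{-2},\qquad
\mathfrak R(q,b_2)\le\kappa^{-c}.
$$

*(iii) Let $k=2$ and $A\ge1$. There are $\gamma>0$ and $\kappa_0$, depending only on $(A,L,a)$, such that for $\kappa\ge\kappa_0$ and every $b\in\mathfrak B_1(\kappa)$,*

$$
\mathfrak C^\sharp(b)\le A\,\mathfrak C_1^\star(\kappa)\quad\Longrightarrow\quad\mathfrak R(q,b)\ge\kappa^\gamma\,\mathfrak R_1^\star(\kappa).
$$

PROOF. Part (i) follows from (6) and (17).

For (ii), let $b_1$ be the record in Theorem 2. Fix a small $\eta\in(0,1)$, and use (6) to choose $b_2\in\mathfrak B_d(\kappa^\eta)$ with risk at most $\kappa^{-\eta/2}$. Theorem 2 gives $\mathfrak C^\sharp(b_2)\ge c(\eta\log\kappa)^{-2}$. This exceeds $\mathfrak C^\sharp(b_1)$ when $\eta$ is small enough.

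For (iii), constants may also depend on $A$. Lemma 1, Theorem 2, and Markov's inequality give a constant $A'\ge1$ such that

$$
p(b_x)\le A'(\log\kappa)^{-2}
$$

for a set of $x$ with probability at least $1/2$. Fix such an $x$. Call a fiber component *good* if it meets $Q'$ and its gap satisfies $\nu\ge(\log\kappa)^2/(16A')$. A uniform state belongs to a good component with probability at least $1/4-1/16$.

By Section 4.1, a good component is an arc containing two points at distance $1/8$. Let $\ell$ be its length. Its conditional density with respect to arclength is proportional to $1/|\nabla b_x|$ and is therefore at least $1/(\kappa\ell)$. Apply (19) to arclength and the two outer thirds of the arc. This gives

$$
\ell\sqrt\nu\le18\log_2(3\kappa),
$$

so $\ell\le C$.

Let $\varphi$ be Euclidean distance from the conditional mean on this component. It is at least $1/16$ at some point. Considering a subarc of length $1/48$ through that point gives $\pi(\varphi>1/24)\ge c/\kappa$. Either $\pi(\varphi>1/48)>1/2$, or (18) gives

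$$
\pi(\varphi>1/48)\ge2^{\sqrt\nu/96-1}\,\pi(\varphi>1/24)\ge c\,\kappa^{2\gamma-1},\qquad
2\gamma=\frac{\log2}{384\sqrt{A'}}.
$$

In either case, the conditional variance on the component is at least $c\kappa^{2\gamma-1}$. Revealing the component can only lower risk, so $r(b_x)\ge c\kappa^{2\gamma-1}$. Average over $x$ and compare with $\mathfrak R_1^\star(\kappa)\le C\kappa^{-1}\log\kappa$. □

By Xon's Theorem 4, the approximation term in that oracle inequality is at least the slack of the risk-optimal record. Consider any subclass of $\mathfrak B_d(\kappa)$ that meets Xon's conditions and has optimal risk at most $\kappa^{-1/2}$. Part (i) shows that the term is at least $c(\log\kappa)^{-2}$, and so is not bounded by a fixed multiple of the optimal risk. Parts (ii) and (iii) show that the slack also changes which record is selected.

## 6. Conclusion

With a bi-Lipschitz target and a nondegenerate omitted state on a cube, conditioning governs the value of a smooth coordinate. Over the globally defined records in Definition 1, one coordinate attains risk $\kappa^{-\lfloor k/2\rfloor}$ up to logarithms. The best fiber certificate has order $(\log\kappa)^{-2}$ for every budget below $k$. The rates differ because small risk requires only that distant parts of a fiber carry little mass, whereas a large spectral gap requires that mass to decay exponentially with distance.

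Three questions are left open. The bounds in (5) differ by a factor $(\log\kappa)^{\lfloor k/2\rfloor}$. For $d\ge2$, I do not determine the risk exponent. For $k\ge3$, the selection loss is proved for a two-record menu and not for minimization over the whole class.

The constants depend on $k$, so the results do not compare dimensions at a fixed condition number. They also concern population risk with an unrestricted decoder. Fitting that decoder from a sample is a separate problem.

## References

Bakry, Dominique, Ivan Gentil, and Michel Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

Bates, Sean, William B. Johnson, Joram Lindenstrauss, David Preiss, and Gideon Schechtman. 1999. "Affine Approximation of Lipschitz Functions and Nonlinear Quotients." *Geometric and Functional Analysis* 9(6):1092–1127.

Benci, Vieri, and Paul H. Rabinowitz. 1979. "Critical Point Theorems for Indefinite Functionals." *Inventiones Mathematicae* 52:241–273.

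Bigoni, Daniele, Youssef Marzouk, Clémentine Prieur, and Olivier Zahm. 2022. "Nonlinear Dimension Reduction for Surrogate Modeling Using Gradient Information." *Information and Inference* 11(4):1597–1639.

Chen, Xianghong, and Tongou Yang. 2026. "Level Set Estimates for Strictly Convex and Hyperbolic Functions." arXiv:2609.32697.

Cohen, Albert, Ronald DeVore, Guergana Petrova, and Przemysław Wojtaszczyk. 2022. "Optimal Stable Nonlinear Approximation." *Foundations of Computational Mathematics* 22:607–648.

Constantine, Paul G., Armin Eftekhari, Jeffrey Hokanson, and Rachel A. Ward. 2017. "A Near-Stationary Subspace for Ridge Approximation." *Computer Methods in Applied Mechanics and Engineering* 326:402–421.

Denny, J. L. 1964. "A Continuous Real-Valued Function on $E^n$ Almost Everywhere 1-1." *Fundamenta Mathematicae* 55:95–99.

Federer, Herbert, and Wendell H. Fleming. 1960. "Normal and Integral Currents." *Annals of Mathematics* 72(3):458–520.

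Gromov, Mikhail, and Vitali D. Milman. 1983. "A Topological Application of the Isoperimetric Inequality." *American Journal of Mathematics* 105(4):843–854.

Kvalheim, Matthew D., and Eduardo D. Sontag. 2024. "Why Should Autoencoders Work?" *Transactions on Machine Learning Research*. arXiv:2310.02250.

Medina, Patricia, and Hy P. G. Lam. 2026. "Sharp Reconstruction Bounds for Autoencoders Using the Same Forward Map." arXiv:2609.20333.

Milnor, John. 1965. *Lectures on the h-Cobordism Theorem*. Princeton: Princeton University Press.

Milnor, John. 1997. "Fubini Foiled: Katok's Paradoxical Example in Measure Theory." *Mathematical Intelligencer* 19(2):30–32.

Nouy, Anthony, and Alexandre Pasco. 2025. "Surrogate to Poincaré Inequalities on Manifolds for Dimension Reduction in Nonlinear Feature Spaces." arXiv:2505.01807.

Pasco, Alexandre, and Anthony Nouy. 2026. "Gradient-Based Collective and Structured Nonlinear Dimension Reduction with Quadratic Surrogates." arXiv:2602.01143.

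Randrianantoanina, Beata. 2003. "On the Structure of Level Sets of Uniform and Lipschitz Quotient Mappings from $\mathbb R^n$ to $\mathbb R$." arXiv:math/0301367.

Shannon, Claude E. 1949. "Communication in the Presence of Noise." *Proceedings of the IRE* 37(1):10–21.

Verdière, Romain, Clémentine Prieur, and Olivier Zahm. 2025. "Diffeomorphism-Based Feature Learning Using Poincaré Inequalities on Augmented Input Space." *Journal of Machine Learning Research* 26(139):1–31.

Xon, Chae-Yeon. 2026. "Counterfactual Sufficiency: State Representation and Response Geometry." Working paper, Yonsei University.
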